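# The Limits of Polynomial Marginal Information in Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections estimate dot products more accurately when the marginal norms are also stored. We ask what can be gained by storing other polynomial statistics, chosen before the data are seen, kept as exact real numbers, and passed to an arbitrary estimator. We prove that statistics of a standard Gaussian vector whose degrees add up to $s$ carry no more information about a correlated copy than $26s$ linear projections, in every dimension $D$. Consequently, with $k$ projections and $D\gg k$, margins of total degree $o(k)$ cannot improve the leading variance term of the margin-constrained maximum likelihood estimator, in the local minimax sense. The Johnson–Lindenstrauss bound is also optimal, up to a constant, for the total degree of such sketches. High degree does help: in high dimensions, the best single statistic of degree $q$ is worth $\Theta(q^{2/3})$ projections.

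## 1 Introduction

Random projections replace a data vector $u_i\in\mathbb R^D$ by a short sketch $R^Tu_i$, where $R\in\mathbb R^{D\times k}$ is a random matrix. Dot products and distances are then estimated from the sketches. Write

$$a=u_1^Tu_2,\qquad m_1=\|u_1\|^2,\qquad m_2=\|u_2\|^2,\qquad d=\|u_1-u_2\|^2 .$$

For Gaussian $R$, the usual estimator of $a$ has variance $(m_1m_2+a^2)/k$. Li, Hastie and Church [1] showed that if the margins $m_1,m_2$ are stored as well, the maximum likelihood estimator (MLE) has asymptotic variance

$$\frac1k\,\frac{(m_1m_2-a^2)^2}{m_1m_2+a^2}.\tag{1}$$

One quadratic statistic can thus save a large fraction of the projections. This suggests storing more: higher moments, other quadratic forms, or polynomials designed for the purpose. Could a few such margins improve (1) again? Could a sketch made entirely of them beat the rate $1/k$?

Counting bits does not answer these questions, because a real number holds infinitely many. Continuity is no obstacle either. A single random continuous statistic determines a vector to any prescribed accuracy with high probability [2, Remark 5]. A lower bound has to use the algebraic form of the statistics.

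### 1.1 Our Results

We consider polynomial statistics chosen independently of the data, with no restriction on their coefficients or on the estimator. Their cost is the *total degree* $s$, the sum of their degrees.

Our main result, Theorem 1, bounds their information on Gaussian data by that of $26s$ linear projections, whatever the dimension. It has three consequences.

- If $k\to\infty$ and $D/k\to\infty$, then (1) is a local minimax lower bound, **including its constant**, for any $k$ projections together with any polynomial margins of total degree $o(k)$ (Theorem 2).
- Estimating distances within a factor $1\pm\epsilon$ with failure probability $\delta$ requires total degree $\Omega(\min\{D,\epsilon^{-2}\log(1/\delta)\})$, for $\epsilon\le1/8$ and $\delta\le 1/16$ (Theorem 3). Ordinary projections attain this bound.
- On Gaussian data, a polynomial encoder with any decoder reconstructs no better than principal component analysis with $26s$ components (Corollary 1).

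Some polynomial dependence on the degree is necessary. For a single statistic of degree $q$ we determine the exact order, $q^{2/3}$ (Theorem 4).

## 2 Random Projections Using Polynomial Margins

Let $\phi=(\phi_1,\dots,\phi_r):\mathbb R^D\to\mathbb R^r$ be a polynomial map with $\deg\phi_i\le q_i$, where $q_i\ge1$. We write

$$s=q_1+\dots+q_r,\qquad \beta=q_1\cdots q_r .$$

A *$\rho$-correlated pair* $(X,Y)$ consists of jointly Gaussian $N(0,I_D)$ vectors with $E(XY^T)=\rho I_D$. Mutual information $I$ and differential entropy $h$ use natural logarithms. The letters $c,C$ denote positive absolute constants.

For such a pair, one linear projection of $X$ carries information $\frac12\log\frac1{1-\rho^2}$ about $Y$, and explains one unit of the variance of $X$. The following theorem is proved in Appendix B.

**Theorem 1.** *Let $\phi$ have total degree $s$, and let $(X,Y)$ be a $\rho$-correlated pair with $|\rho|<1$. Then*

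$$I(\phi(X);Y)\le 13\,s\log\frac1{1-\rho^2},\tag{2}$$

$$E\,\big\|E(X\mid\phi(X))\big\|^2\le 26\,s .\tag{3}$$

The difficulty is that the $\phi_i$ may be nearly algebraically dependent. For example, if $\phi_2=\phi_1^2+\eta p$ with $\eta$ tiny, an estimator can still recover $p$ exactly, although the covariance matrix of $\phi(X)$ barely depends on $p$. We therefore measure entropy against the Jacobian

$$J(z)=\det\big(\phi'(z)\phi'(z)^*\big)^{1/2},\qquad z\in\mathbb C^D,$$

which does detect such cancellations. The next lemma is proved in Appendix A.

**Lemma 1.** *Suppose $r<D$ and $\inf_{\mathbb C^D}J>0$. Let $X,G$ be independent $N(0,I_D)$ vectors, $W=\phi(X)$, and $Y_t=X+\sqrt t\,G$. For every $t>0$,*

$$h(W\mid Y_t)-E\log J(X)\ \ge\ \frac r2\log\frac{2\pi t}{1+t}-\log\beta,\tag{4}$$

$$h(W\mid Y_t)-E\log J(X)\ \le\ \frac r2\log(4\pi e t)+\log\beta+(s-r)\operatorname{arsinh}\sqrt{3t}.\tag{5}$$

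The unknown term $E\log J(X)$ cancels when we compare two noise levels. Inequality (4) comes from Bézout's theorem. For (5) we pass to the complex fibers of $\phi$. Brownian motion on such a fiber stays within mean squared distance $2rt$ of ordinary Brownian motion, regardless of $D$ and of the curvature of the fiber.

We now return to worst-case data. A *$(k,s)$-sketch* consists of a matrix $R\in\mathbb R^{D\times k}$ and a polynomial map $\phi$ of total degree at most $s$. They may have any joint distribution that is independent of the data. An *estimator* is any measurable, possibly randomized, function of

$$R,\quad \phi,\quad R^Tu_1,\quad \phi(u_1),\quad m_1,\quad u_2 .$$

The estimator receives all of $u_2$, so our lower bounds also apply when both vectors are sketched. The following theorem is proved in Appendix C.

**Theorem 2.** *Fix $m_1,m_2>0$, $k\le D$, and an interval $[\rho_0-2\alpha,\rho_0+2\alpha]\subset(-1,1)$ with $\alpha>0$. Put*

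$$F=\max_{|\rho-\rho_0|\le\alpha}\frac{k(1+\rho^2)+208(s+1)}{(1-\rho^2)^2}.$$

*For every $(k,s)$-sketch and every estimator $\hat a$,*

$$\sup\left(\frac{E(\hat a-a)^2}{m_1m_2}\right)^{1/2}\ \ge\ \left(F+\frac{\pi^2}{\alpha^2}\right)^{-1/2}-\frac{C}{\alpha\sqrt D}.\tag{6}$$

*The supremum is over pairs with the given margins and with $|a/\sqrt{m_1m_2}-\rho_0|\le2\alpha$.*

Fix $a_0=\rho_0\sqrt{m_1m_2}$. Let $k+s\to\infty$ and $D/(k+s)\to\infty$, and let $\alpha\to0$ slowly enough. Then the worst mean square error near $a_0$ is at least

$$(1-o(1))\,\frac{(m_1m_2-a_0^2)^2}{k(m_1m_2+a_0^2)+208(s+1)m_1m_2}.\tag{7}$$

When $s=o(k)$, this is exactly (1). The norm already supplies the whole first-order benefit of polynomial margins in this regime. When $k=0$, (7) shows that a fully nonlinear sketch gains at most a constant factor over the MLE with $s$ projections. The constant is uniform in the angle.

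Inequality (3) also limits reconstruction.

**Corollary 1.** *Let $U\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. If $\phi$ has total degree $s$, then every measurable decoder $g$ satisfies*

$$E\|U-g(\phi(U))\|^2\ge\sum_{i>26s}\lambda_i .$$

To see this, write $U=\Sigma^{1/2}X$ and let $M$ be the covariance matrix of $E(X\mid\phi(U))$. The best decoder has error $\operatorname{tr}\Sigma(I_D-M)$. We have $0\preceq M\preceq I_D$, and $\operatorname{tr}M\le26s$ by (3). Hence $\operatorname{tr}\Sigma M\le\sum_{i\le26s}\lambda_i$.

## 3 Lower Bounds on the Tails

Gaussian projections estimate $d$ within a factor $1\pm\epsilon$, with probability $1-\delta$, when $k=O(\epsilon^{-2}\log(1/\delta))$. A union bound gives the Johnson–Lindenstrauss (JL) dimension $O(\epsilon^{-2}\log n)$ for $n$ points [3]. The approximate tail bounds in [1] indicate that margins improve the constant for a given pair. The next theorem, proved in Appendix D, shows that polynomial margins cannot improve the order.

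**Theorem 3.** *Let $0<\epsilon\le1/8$ and $0<\delta\le1/16$. Suppose a $(k,s)$-sketch has an estimator with $\Pr(|\hat d-d|>\epsilon d)\le\delta$ for all unit vectors $u_1,u_2\in\mathbb R^D$. Then*

$$k+s\ \ge\ c\min\{D,\ \epsilon^{-2}\log(1/\delta)\}.\tag{8}$$

*Suppose instead that $n\ge32$ and that, for any $n$ unit vectors, the estimator is this accurate on all pairs simultaneously with probability at least $1/2$. Then $k+s\ge c\min\{D,\epsilon^{-2}\log n\}$.*

For bounded degree, Theorem 3 determines the required number of statistics up to a constant.

## 4 Margins of High Degree

A polynomial of degree $q$ that is nonconstant on a line takes each value there at most $q$ times. One might therefore expect it to be worth about $\log q$ projections. The following theorem, proved in Appendix E, shows that it can be worth much more.

**Theorem 4.** *Let $(X,Y)$ be a $\rho$-correlated pair with $\rho^2=1/2$. Taking suprema over all dimensions and all polynomials $p$ of degree at most $q$,*

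$$\sup I(p(X);Y)=\Theta(q^{2/3}),\qquad \sup E\|E(X\mid p(X))\|^2=\Theta(q^{2/3}).\tag{9}$$

*Moreover, for unit vectors in any dimension, there are $r$ random statistics of $u_1$, each of degree at most $q$, which together with $u_2$ give an unbiased estimator with*

$$\operatorname{Var}(\hat a)\le \frac Cr\,\big(a^2+q^{-2/3}\big).\tag{10}$$

For nearly orthogonal vectors, (10) improves on (1) with $k=r$ by a factor of order $q^{2/3}$. Each statistic encodes the index of one unusually large projection among $\exp(\Theta(q^{2/3}))$. The construction saves stored numbers but is expensive to compute.

Using disjoint blocks of coordinates, $r$ statistics of degree $q$ can carry information $\Omega(rq^{2/3})$ at $\rho^2=1/2$. Theorem 1 gives $O(rq)$. We have not closed this gap for $r>1$ and growing $q$.

## 5 Some Related Work

Additional marginal information has been used for higher-order distances [4] and for sign random projections [5].

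The bound (8) is known for linear maps with the Euclidean estimator [6, 7]. Larsen and Nelson [8] allow arbitrary maps of $n$ points, but keep the Euclidean estimator. Arbitrary estimators are covered when the sketch is measured in bits [6, 9, 10]. For real linear measurements they can be handled through Gaussian channel capacity, as in [11]. Theorem 1 supplies such a capacity bound for polynomial measurements. Krieg, Novak and Ullrich [2] ask about classes of measurements between the linear and the continuous ones. Our results address the non-adaptive polynomial class.

For general continuous maps, most fibers can be small [12]. For vectors of multiple Wiener integrals, the Jacobian determines whether a density exists [13].

Our proofs borrow several ideas. Lemma 2 extends Kane's bound on Gaussian surface area [14] to higher codimension, with great spheres in place of his circles. Klartag [15] used martingales confined to complex fibers to bound Gaussian tube volumes. We also use the heat kernel comparison of Cheng, Li and Yau [16]. The common Gaussian component in Appendix C follows the common-randomness reduction in [10]. Estimating a correlation from the index of a large sample is due to Hadar and Shayevitz [17].

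## 6 Conclusion

Polynomial statistics chosen in advance are worth at most a constant times their total degree in linear projections. In high dimensions, the variance formula of Li, Hastie and Church cannot be improved to first order by polynomial margins of total degree $o(k)$. Two questions remain open: the exact dependence on the degree for many statistics, and the power of polynomials chosen adaptively from earlier measurements.

## A Proof of Lemma 1

Integrals over submanifolds are taken with respect to surface measure. We need two preliminary estimates.

**Lemma 2.** *Let $f:\mathbb R^N\to\mathbb R^r$ be a polynomial map with degrees at most $q_1,\dots,q_r$, whose derivative has rank $r$ everywhere. Let $\gamma$ be a Gaussian density with any mean and covariance $tI_N$. Then, for every $w$,*

$$A(w):=\int_{f=w}\gamma\ \le\ \beta\,(2\pi t)^{-r/2}.$$

*Proof.* By translation and scaling, assume $\gamma$ is standard. Let $\Gamma$ be an $N\times(r+1)$ standard Gaussian matrix, and put $F(\sigma)=f(\Gamma\sigma)$ on the unit sphere $S^r$. By Bézout's theorem, the system $F(\sigma)=w$, $\|\sigma\|^2=1$ has at most $2\beta$ nondegenerate solutions. For a Borel set $\Omega\subset\mathbb R^r$, the area formula gives

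$$\int_{S^r}1_\Omega(F)\,|\det F'|\le2\beta\,|\Omega| .$$

For fixed $\sigma$, the vector $\Gamma\sigma$ is standard Gaussian and independent of the restriction of $\Gamma$ to $\sigma^\perp$. Hence

$$E\big(|\det F'(\sigma)|\ \big|\ \Gamma\sigma=x\big)=\kappa_r\det\big(f'(x)f'(x)^T\big)^{1/2},$$

where $\kappa_r=\prod_{j\le r}E\chi_j$ is the mean absolute determinant of an $r\times r$ standard Gaussian matrix. This product satisfies $\kappa_r\operatorname{vol}(S^r)=2(2\pi)^{r/2}$. Taking expectations and applying the coarea formula, we obtain

$$2(2\pi)^{r/2}\int_\Omega A(w)\,dw\le2\beta\,|\Omega| .$$

This proves the bound for almost every $w$. For a continuous, compactly supported cutoff $0\le\chi\le1$, the function $w\mapsto\int_{f=w}\chi\gamma$ is continuous by the implicit function theorem. It therefore obeys the bound everywhere. Now let $\chi$ increase to $1$. ∎

Let $B_t$ be standard Brownian motion in $\mathbb C^D=\mathbb R^{2D}$, independent of $X$, and put $P_tu(z)=Eu(z+B_t)$. Let $\ell=\log J$.

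By the Cauchy–Binet formula, $J=\|\omega\|$, where $\omega$ is the vector of $r\times r$ minors of $\phi'$. These minors are polynomials of degree at most $s-r$. Since $J$ is bounded below, $\ell$ is smooth and its derivatives grow at most polynomially. It is also plurisubharmonic, so its Laplacian along every complex subspace is nonnegative. The functions $P_t\ell$ have the same properties.

**Lemma 3.** $E\,P_t\ell(X)\le E\,\ell(X)+(s-r)\operatorname{arsinh}\sqrt t$.

*Proof.* Let $G,G'$ be independent real standard Gaussian vectors. The function

$$H(\zeta)=\zeta^{s-r}\,\omega\Big(\frac{\zeta+\zeta^{-1}}2G+\frac{\zeta-\zeta^{-1}}{2i}G'\Big)$$

is a vector of polynomials in $\zeta$, so $\log\|H\|$ is subharmonic. At $\zeta=e^{-b+i\theta}$, the argument of $\omega$ has the law of $G\cosh b+iG'\sinh b$. For $b=0$ this is the law of $X$. For $b=\operatorname{arsinh}\sqrt t$ it is the law of $X+B_t$.

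The mean of $\log\|H\|$ on $|\zeta|=e^{-b}$ is at most its mean on $|\zeta|=1$. Taking expectations gives $-(s-r)b+E\ell(X+B_t)\le E\ell(X)$. ∎

**The lower bound (4).** Given $Y_t=y$, the vector $X$ has a Gaussian density $\gamma_y$ with covariance $\frac t{1+t}I_D$. Let $p_y$ be the conditional density of $W$. By the coarea formula and Lemma 2,

$$E\big(p_y(W)J(X)\mid Y_t=y\big)=\int p_y(w)\Big(\int_{\phi=w}\gamma_y\Big)dw\le\beta\Big(\frac{2\pi t}{1+t}\Big)^{-r/2}.$$

Jensen's inequality for $-\log$ gives (4). Since $W$ has finite variance, $h(W)$ and $h(W\mid Y_t)$ are finite.

**The upper bound (5).** For $w\in\mathbb R^r$, let $\Sigma_w=\{z\in\mathbb C^D:\phi(z)=w\}$. This is a closed complex submanifold of real dimension $2(D-r)$. For $v\in\mathbb C^D$ define

$$K(z)=(4\pi t)^{-(D-r)}e^{-\|z\|^2/4t},\qquad f(w,v)=\int_{\Sigma_w}\frac{K(z-v)}{J(z)} .$$

We will use $f$ as an unnormalized trial density for $W$ given $X+B_t$.

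*Step 1: the total mass of $f$.* Let $M=\{z:\operatorname{Im}\phi(z)=0\}$. The real polynomial map $\operatorname{Im}\phi:\mathbb R^{2D}\to\mathbb R^r$ has rank $r$ everywhere and degrees at most $q_i$.

The coarea Jacobian of $\phi:M\to\mathbb R^r$ is $|\det(\phi'e_1,\dots,\phi'e_r)|$, where $e_1,\dots,e_r$ are real-orthonormal tangent vectors to $M$ perpendicular to the fiber. By Cauchy–Binet, Cauchy–Schwarz and Hadamard's inequality, it is at most $J$. Also, $K$ is $(4\pi t)^r$ times the $N(0,2tI_{2D})$ density. The coarea formula and Lemma 2 give

$$\int_{\mathbb R^r}f(w,v)\,dw\le\int_MK(z-v)\le\beta\,(4\pi t)^{r/2}.\tag{11}$$

*Step 2: Brownian motion on a fiber.* Let $\Pi(z)$ be the orthogonal projection onto the complex subspace $\ker\phi'(z)$. It is smooth and bounded, so

$$dZ_\tau=\Pi(Z_\tau)\,dB_\tau,\qquad Z_0=z_0\in M,$$

has a unique solution for all times, and this solution is a martingale.

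Apply Itô's formula to $\phi(Z_\tau)$. The first-order term vanishes because $\phi'\Pi=0$. The second-order term vanishes because a holomorphic function is harmonic along every complex subspace. Thus $Z$ stays on $\Sigma_{\phi(z_0)}$. It has three further properties.

(a) Since $I-\Pi$ has real rank $2r$, the Itô isometry gives $E\|Z_\tau-z_0-B_\tau\|^2=2r\tau$.

(b) If $u$ is $\ell$ or $P_{2t}\ell$, then $Eu(Z_T)\le P_Tu(z_0)$ for every $T$. Indeed, the process $P_{T-\tau}u(Z_\tau)$ has drift $-\frac12\operatorname{tr}\big((I-\Pi)\nabla^2P_{T-\tau}u\big)$. This is nonpositive because $I-\Pi$ projects onto a complex subspace.

(c) The density of $Z_{2t}$ on the fiber is at most $K(z-z_0)$. Complex submanifolds are minimal, so the generator $\frac12\operatorname{tr}(\Pi\nabla^2)$ is half the Laplace–Beltrami operator of the fiber. By [16], the Dirichlet heat kernel of a compact domain in a $p$-dimensional minimal submanifold of Euclidean space is at most $(2\pi T)^{-p/2}e^{-\|z-z_0\|^2/2T}$ at time $T$, in this normalization. Take $p=2(D-r)$ and $T=2t$, and exhaust the fiber by compact domains.

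By (c) and Jensen's inequality,

$$\log f(\phi(z_0),v)\ \ge\ E\log\frac{K(Z_{2t}-v)}{K(Z_{2t}-z_0)\,J(Z_{2t})}.$$

Since $EZ_{2t}=z_0$, we have $E\|Z_{2t}-v\|^2-E\|Z_{2t}-z_0\|^2=\|z_0-v\|^2$. Together with (b), this shows that for all $z_0\in M$ and $v\in\mathbb C^D$,

$$-\log f(\phi(z_0),v)\le\frac{\|z_0-v\|^2}{4t}+P_{2t}\ell(z_0).\tag{12}$$

*Step 3: choosing the point on the fiber.* Start $Z$ at $X$, and put $V=X+B_t$. Since $\phi(Z_t)=W$, we may apply (12) with $z_0=Z_t$ and $v=V$. Properties (a) and (b) give

$$-E\log f(W,V)\le\frac r2+E\,P_{2t}\ell(Z_t)\le\frac r2+E\,P_{3t}\ell(X).$$

By (11) and the nonnegativity of relative entropy,

$$h(W\mid V)\le-E\log f(W,V)+\log\beta+\frac r2\log(4\pi t).$$

The imaginary part of $V$ is independent of $(X,\operatorname{Re}V)$, so $h(W\mid V)=h(W\mid Y_t)$. Lemma 3 at time $3t$ now gives (5). ∎

## B Proof of Theorem 1

We use two standard facts.

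First, suppose $(Y,Y')$ is a $\lambda$-correlated pair and $W\to Y\to Y'$ is a Markov chain. Then

$$I(W;Y')\le\lambda^2I(W;Y).\tag{13}$$

This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [18, Chapter 5], applied to the law of $Y$ given $W$.

Second, a law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $N(0,I_D)$. If $W$ is a function of $X$ and $(X,Y)$ is $\rho$-correlated, it follows that

$$I(W;Y)\ge\frac{\rho^2}2\,E\|E(X\mid W)\|^2.\tag{14}$$

**Reduction to Lemma 1.** Add $r$ Gaussian coordinates $\xi$ to $X$, extend $Y$ correspondingly, and replace $\phi(x)$ by $\phi(x)+\eta\xi$. The degree bounds are unchanged, and the new Jacobian is at least $\eta^r$ on $\mathbb C^{D+r}$. Discarding the new coordinates of $Y$ can only lower the mutual information, and mutual information is lower semicontinuous under weak convergence. So any upper bound that is uniform in $\eta$ passes to $\eta=0$. We may therefore assume the hypotheses of Lemma 1.

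**Comparing two noise levels.** Put $I_t=I(W;Y_t)$, which is finite. It equals $I(W;Y)$ when $\rho^2=1/(1+t)$. For $t\le1$, (13) gives $I_3\le\frac{1+t}4I_t\le\frac12I_t$. Hence, by Lemma 1,

$$I_t\le2\big(h(W\mid Y_3)-h(W\mid Y_t)\big)\le r\log\frac{6e}{1-\rho^2}+4\log\beta+2(s-r)\operatorname{arsinh}3 .$$

We have $\beta\le2^{s-r}$, $\log(6e)<2.8$, and $4\log2+2\operatorname{arsinh}3<6.5$. Therefore, for $\rho^2\ge1/2$,

$$I(W;Y)\le r\log\frac1{1-\rho^2}+2.8\,r+6.5\,(s-r).\tag{15}$$

In this range the logarithm is at least $\log2$, so (15) implies (2).

At $\rho^2=1/2$, the right side of (15) is at most $6.5s$. With (14), this gives (3). With (13), it gives $I(W;Y)\le13s\rho^2$ for $\rho^2\le1/2$, which completes the proof of (2). ∎

## C Proof of Theorem 2

Rescale so that $m_1=m_2=1$, and clip $\hat a$ to $[-1,1]$. We draw $u_1=X/\|X\|$ and $u_2=Y/\|Y\|$ from a $\rho$-correlated pair. Bernstein's inequality for $\|X\|^2$, $\|Y\|^2$ and $X^TY$ gives, uniformly in $\rho$ and $\tau>0$,

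$$\Pr(|a-\rho|>\tau)\le Ce^{-c\tau^2D}.\tag{16}$$

**Removing the normalization.** Splitting $\phi_i$ into homogeneous parts, we can write

$$\phi_i(x/\|x\|)=\|x\|^{-q_i}\big(A_i(x)+\|x\|A_i'(x)\big),$$

with polynomials $A_i,A_i'$ of degree at most $q_i$. Let $\psi$ list all these polynomials together with $\|x\|^2$. Then $\psi$ has total degree at most $2s+2$, and $\psi(X)$ determines $\phi(u_1)$.

**Fisher information.** Fix the sketch and the estimator's randomness. Rotate so that the columns of $R$ lie in the span of the first $k$ coordinates. Split $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ accordingly. Then $\hat a$ is measurable with respect to $\mathcal F=\sigma(X_1,\psi(X),Y)$.

The score for $\rho$ is a sum $S_1+S_2$ of independent contributions from the two blocks. The term $S_1$ is $\mathcal F$-measurable and has variance $k(1+\rho^2)/(1-\rho^2)^2$. In particular, it is orthogonal to $E(S_2\mid\mathcal F)$.

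To bound the latter, assume $\rho\ge0$; otherwise replace $Y$ by $-Y$. Write

$$X_2=\sqrt\rho\,G+\sqrt{1-\rho}\,X',\qquad Y_2=\sqrt\rho\,G+\sqrt{1-\rho}\,Y',$$

with $G,X',Y'$ independent standard Gaussian vectors. Giving $(X',Y')$ correlation $\tau$ changes the correlation of $(X_2,Y_2)$ to $\rho+(1-\rho)\tau$. Differentiating at $\tau=0$, we find for every bounded $\mathcal F$-measurable $T$ that

$$(1-\rho)\,E(TS_2)=E(T\,X'^TY')=E(T\,\mu^TY'),\qquad \mu=E(X'\mid X_1,G,\psi(X)).$$

The second equality follows by conditioning on $(X_1,Y_1,G,Y',\psi(X))$.

Given $(X_1,G)$, the map $\psi$ is a polynomial in $X'$ of total degree at most $2s+2$. Also, $Y'$ is independent of $\mu$. Thus (3) gives $E(\mu^TY')^2=E\|\mu\|^2\le52(s+1)$. By Cauchy–Schwarz and duality, $E(S_2\mid\mathcal F)$ has second moment at most $52(s+1)/(1-|\rho|)^2$. Hence $\bar S=E(S_1+S_2\mid\mathcal F)$ satisfies

$$E\bar S^2\le\frac{k(1+\rho^2)+208(s+1)}{(1-\rho^2)^2}.$$

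**The van Trees argument.** Give $\rho$ the prior density $\lambda(\rho)=\alpha^{-1}\cos^2\big(\pi(\rho-\rho_0)/2\alpha\big)$ on $|\rho-\rho_0|\le\alpha$. Its Fisher information is $\pi^2/\alpha^2$. Integration by parts gives $E\big[(\hat a-\rho)(\bar S+\lambda'/\lambda)\big]=1$. Since $\bar S$ has mean zero for each $\rho$, Cauchy–Schwarz yields

$$E(\hat a-\rho)^2\ge(F+\pi^2/\alpha^2)^{-1}.$$

This remains true after averaging over the randomness that we fixed.

Let $\mathcal R$ be the left side of (6). When $|a-\rho|\le\alpha$, the pair $(u_1,u_2)$ belongs to the set in the supremum. Therefore, by (16),

$$\|\hat a-\rho\|_{L^2}\le\mathcal R+2\Pr(|a-\rho|>\alpha)^{1/2}+\|a-\rho\|_{L^2}\le\mathcal R+\frac C{\alpha\sqrt D}.$$

This proves (6). ∎

## D Proof of Theorem 3

Put $S=k+s$. If $S=0$, we may store one unused coordinate, so the argument below bounds $\max\{S,1\}$. In fact $S=0$ is impossible under either hypothesis. The estimate would not depend on $u_1$, and no value is accurate for both $u_1=u_2$ and $u_1=-u_2$.

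Absorb $R$ into $\phi$ and form $\psi$ as in Appendix C. Its total degree is at most $4S$. Fix all randomness of the sketch and the estimator, and draw $(u_1,u_2)$ as in Appendix C, with $\rho=0$ or $\rho=4\epsilon$.

Under $\rho=0$, the law of $(\psi(X),Y)$ is the product of its marginals under $\rho=4\epsilon$. By (2), the relative entropy of the second law with respect to the first is at most

$$52S\log\frac1{1-16\epsilon^2}\le1110\,S\epsilon^2 .$$

The Bretagnolle–Huber inequality [19, Chapter 2] says that the two error probabilities of any test then add up to at least $\frac12e^{-1110S\epsilon^2}$.

Consider the test that declares $\rho=4\epsilon$ when $\hat d<2(1-2\epsilon)$. Since $d=2(1-a)$ and

$$(1+\epsilon)(1-3\epsilon)<1-2\epsilon\le(1-\epsilon)^2,$$

this test is correct whenever $|\hat d-d|\le\epsilon d$ and $|a-\rho|\le\epsilon$. By (16), under the equal mixture of the two laws the estimator fails with probability at least

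$$p_0=\tfrac14e^{-1110S\epsilon^2}-Ce^{-c\epsilon^2D}.$$

The first hypothesis of the theorem gives $p_0\le\delta$. Under the second, draw $\lfloor n/2\rfloor$ independent pairs from the mixture. Then $(1-p_0)^{\lfloor n/2\rfloor}\ge1/2$, so $p_0\le\delta$ holds with $\delta=2/n\le1/16$.

In either case, one of $\delta$ and $Ce^{-c\epsilon^2D}$ is at least $\frac18e^{-1110S\epsilon^2}$. Thus

$$1110\,S\epsilon^2\ge\min\Big\{\tfrac14\log\tfrac1\delta,\ c\epsilon^2D-\log(8C)\Big\}.$$

This proves (8) when $\epsilon^2D$ is at least a suitable constant $C_0$. If $\epsilon^2D<C_0$ and $D\ge64C_0$, enlarge $\epsilon$ to $\sqrt{C_0/D}$, which gives $S\ge cD$. If $D<64C_0$, use $S\ge1$. ∎

## E Proof of Theorem 4

By (14), to prove (9) it suffices to bound the information from above and the explained variance from below.

### E.1 The Upper Bound

As in Appendix B, assume that $p$ satisfies the hypotheses of Lemma 1. Put $W=p(X)$ and $\ell=\log\|\nabla p\|$. Let $f$ be the density of $W$, and define

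$$\iota=-\log f(W)-\ell(X).$$

By (4) with $t=1$, we have $I(W;Y)\le E\iota+\log q$. We will show that

$$\Pr(\iota>u)\le C\,(q\,u^{-3/2})^{4/5},\qquad u\ge16.\tag{17}$$

Integrating (17) over $u\ge16q^{2/3}$ gives $E\iota\le Cq^{2/3}$, as required.

**Oscillation of the gradient.** Let $X_t=X\cos t+G\sin t$, with $G$ an independent standard Gaussian vector. For $0<\theta\le1$ put

$$M_t=\max_{|\tau|\le\theta}\ell(X_{t+\tau})-\ell(X_t).$$

We claim that

$$EM_0^{4/5}\le C(q\theta)^{4/5}.\tag{18}$$

Fix $X$ and $G$. The function $\|\nabla p(X_t)\|^2$ is a positive trigonometric polynomial. By the Fejér–Riesz theorem it equals $|Q(e^{it})|^2$, where $Q$ has degree $m\le2q$ and all its zeros $z_j$ lie in the open unit disc. If $m=0$, then $M_t=0$. Otherwise let

$$H(z)=\frac{zQ'(z)}{Q(z)}=\sum_j\frac z{z-z_j}.$$

This function has positive real part on $|z|>1$, and $H(\infty)=m$. Since $|Q|$ increases along rays outside the disc,

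$$M_t\le\log\frac{|Q(e^{\theta+it})|}{|Q(e^{it})|}+\theta\max_{|\tau|\le\theta}\big|H(e^{\theta+i(t+\tau)})\big| .$$

The first term is nonnegative, and its mean over $t$ is $m\theta$ by Jensen's formula.

For the second term, consider the positive harmonic function $\operatorname{Re}H^{4/5}$. It is at least $\cos(2\pi/5)|H|^{4/5}$, and its mean on each circle $|z|=e^\theta$ is $m^{4/5}$. By Harnack's inequality in the variable $\log z$, its maximum on the displayed arc is at most $C$ times its value at the midpoint.

The mean of $M_t^{4/5}$ over $t$ is therefore at most $C(m\theta)^{4/5}$. Since the process $X_t$ is stationary, (18) follows.

**A random partition.** Fix $u\ge16$, and put $\theta=4/\sqrt u$ and $b=u/8$. Let $U,U'$ be independent and uniform on $[0,1]$. Assign to $x$ the two integers

$$j=\lfloor\ell(x)/b+U\rfloor,\qquad \lfloor p(x)/L_j+U'\rfloor,\qquad\text{where }L_j=e^{(j+2)b}.$$

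These labels partition $\mathbb R^D$ into cells, and $e^{\ell(x)+b}\le L_j\le e^{\ell(x)+3b}$.

We have $|\ell(X_\theta)-\ell(X_0)|\le\max\{M_0,M_\theta\}$. Also,

$$|p(X_\theta)-p(X_0)|\le e^{\ell(X_0)+M_0}\int_0^\theta|N_t|\,dt,\qquad N_t=\frac{\nabla p(X_t)^T\dot X_t}{\|\nabla p(X_t)\|}\sim N(0,1).$$

A randomly shifted grid of spacing $L$ separates two numbers at distance $y$ with probability $\min\{1,y/L\}$. By (18), the probability that $X_0$ and $X_\theta$ lie in different cells is thus at most

$$2E(M_0/b)^{4/5}+\Pr(M_0>b/2)+e^{-b/2}\le C(q\,u^{-3/2})^{4/5}.\tag{19}$$

**Small and large cells.** Call a cell $A$ *small* if its Gaussian measure satisfies $\gamma(A)\le e^{-u/2}$. For such a cell, Gaussian hypercontractivity [18] gives

$$\Pr(X_0\in A,\ X_\theta\in A)\le\gamma(A)^{2/(1+\cos\theta)}\le\gamma(A)^{1+4/u}\le\tfrac12\gamma(A).$$

So the probability that $X$ lies in a small cell is at most twice the bound (19).

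Now let $A$ be any other cell, with first label $j$. On $A\cap\{\iota>u\}$, the value $W$ lies in a fixed interval of length $L_j$, and $f(W)\le e^{-u+3b}/L_j$. This event has probability at most $e^{-5u/8}\le e^{-u/8}\gamma(A)$. Summing over the cells proves (17).

### E.2 The Construction

For bounded $q$, ordinary projections give both the lower bound and (10). We therefore take $L$ large and construct a polynomial of degree $O(L^3)$.

Let $\bar\Phi$ be the standard normal tail, and put $N=\lceil1/\bar\Phi(L)\rceil$. Then $\log N\sim L^2/2$, and $N\bar\Phi(L+y/L)\to e^{-y}$ for fixed $y\ge0$. Fix a large absolute constant $A$, and define the intervals

$$\mathcal I_0=[-3L,L],\qquad \mathcal I_1=\Big[L+\frac1{AL},\ L+\frac AL\Big].$$

**A step polynomial.** The Chebyshev polynomial $T_{\lceil L\rceil}\big((x+L)/2L\big)$ maps $\mathcal I_0$ into $[-1,1]$. At $x=L+y/L$ it tends to $\cosh\sqrt y$, uniformly for $0\le y\le A$. For large $L$ it therefore maps $\mathcal I_1$ into $[1+\frac1{3A},e^{\sqrt A}]$.

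On $[-1,e^{\sqrt A}]$, take the Bernstein polynomial of degree $m$ for the step function that jumps from $0$ to $1$ at $1+\frac1{6A}$. By Hoeffding's inequality, its error on the two image intervals is at most $e^{-cm}$. Choose $m=O(L^2)$ and compose the two polynomials. We obtain $g$ of degree $O(L^3)$ with

$$|g|\le\frac1{8N^2}\ \text{ on }\mathcal I_0,\qquad |g-1|\le\frac1{8N^2}\ \text{ on }\mathcal I_1 .$$

**Encoding an index.** For $x\in\mathbb R^N$ put

$$p(x)=\sum_{i=1}^N(N+i)\,g(x_i).$$

If the integer nearest to $p(x)$ is $N+i$ with $1\le i\le N$, let $e(x)$ be the $i$th coordinate vector. Otherwise let $e(x)=0$. Thus $e(x)$ is a function of $p(x)$.

Suppose every coordinate of $x$ lies in $\mathcal I_0\cup\mathcal I_1$. Then $p(x)$ is within $1/4$ of $\sum_{i:x_i\in\mathcal I_1}(N+i)$. If exactly one coordinate lies in $\mathcal I_1$, then $e(x)$ selects it. In all other such cases $e(x)=0$.

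Let $X\sim N(0,I_N)$ and $\xi=e(X)^TX$. As $L\to\infty$:

- The probability that one coordinate lies in $\mathcal I_1$ and the rest in $\mathcal I_0$ tends to $(e^{-1/A}-e^{-A})/e$, which exceeds $1/3$.
- The probability that some coordinate lies outside $\mathcal I_0\cup\mathcal I_1$ is eventually at most $2/A$.
- Eventually $E\max_iX_i^2\le2L^2$.

By Cauchy–Schwarz, for $A$ large enough,

$$E\xi\ge\frac L3-\frac{2L}{\sqrt A}\ge\frac L4,\qquad E\xi^2\le2L^2 .$$

Since $\|e(X)\|\le1$, it follows that $E\|E(X\mid p(X))\|^2\ge(E\xi)^2\ge L^2/16$. Taking $L=cq^{1/3}$ completes the proof of (9).

**The estimator.** Let $\Gamma$ be a $D\times N$ standard Gaussian matrix, and store $p(\Gamma^Tu_1)$. For unit vectors, $(\Gamma^Tu_1,\Gamma^Tu_2)$ is an $a$-correlated pair. Hence

$$\hat a=\frac{e(\Gamma^Tu_1)^T\,\Gamma^Tu_2}{E\xi}$$

is unbiased, and its second moment is at most

$$\frac{a^2E\xi^2+1}{(E\xi)^2}\le32a^2+\frac{16}{L^2}.$$

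Averaging $r$ independent copies gives (10). ∎
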